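# Lower bounds and exact rates of the RLT hierarchy for cubature problems over the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive cubature rules of degree $d$ on the simplex arise from a generalized moment problem (GMP). Kirschner and de Klerk showed that a linear programming hierarchy of RLT type solves it with error $O(1/r)$ at level $r$. We prove lower bounds that hold for every objective. The dimension is fixed, the reference measure has a density bounded above and away from zero, and errors are measured relative to the trivial estimate given by that measure.

For every polynomial objective of degree greater than $d$, a bounded relative error requires level $\Omega(d^2)$, and below this level the error grows exponentially in $d^2/r$. For objectives of degree $d+1$ and $C^2$ densities this is sharp. As $d\to\infty$, a fixed relative error $\varepsilon$ is first reached at level $(1+o(1))\,d^2/(2\log(1+\varepsilon))$, whatever the objective, and a rescaling of the output lowers this level to $O(d^{3/2})$. For objectives of degree $d+1$ and the uniform measure on a simplex with $n\le d$ vertices, the rate $1/r$ is exact on every instance.

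## 1 Introduction

Let $\Delta=\{x\in\mathbb R^n_+ : x_1+\dots+x_n=1\}$ with $n\ge2$, let $\mu_0$ be a probability measure on $\Delta$, and let $d\ge1$. A positive Borel measure $\mu$ on $\Delta$ is a *rule of degree $d$* for $\mu_0$ if $\int g\,d\mu=\int g\,d\mu_0$ for all polynomials $g$ of degree at most $d$. Given a polynomial $f$ of degree greater than $d$, the *cubature problem* is the GMP

$$
\mathrm{val}:=\min\Big\{\int f\,d\mu \;:\; \mu \text{ is a rule of degree } d \text{ for }\mu_0\Big\}.\tag{1}
$$

It has a finitely supported optimal solution, which is a positive cubature formula. For $n=2$, odd $d$ and $f=x_1^{d+1}$ one obtains Gauss quadrature. Ryu and Boyd [14] proposed problems of this form as its extension to several variables.

Kirschner and de Klerk [10] introduced linear programming bounds $f^{(r)}_{\rm LP}\le \mathrm{val}$ for the GMP over the simplex, based on the Reformulation-Linearization Technique (RLT) and generalizing those of [4, 6]. They proved that the error is $O(1/r)$ when the dual optimum is attained, and they proposed (1), with a monomial objective, as an application. Upper bounds for semidefinite relaxations of more general GMPs followed in [9, 15].

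The quantitative lower bounds we know of, from the classical example $\sum_i x_i^2$ for the linear hierarchy to the recent sharp sum-of-squares bounds of [3], concern specially chosen polynomial optimization problems. They leave open whether (1) is easier, particularly since $f$ may be chosen freely. They also do not say how the level must grow with $d$.

Since $\mu_0$ is feasible in (1), the number $\int f\,d\mu_0$ is a trivial estimate of val. We compare the hierarchy with it through the ratio

$$
\rho_r(f):=\frac{\int f\,d\mu_0-f^{(r)}_{\rm LP}}{\int f\,d\mu_0-\mathrm{val}}\ \ge 1,
$$

and call $\rho_r(f)-1$ the *relative error*. If $\rho_r(f)>2$, the linear programming bound is farther from val than the trivial estimate is.

Fix $n$, and suppose that $\mu_0$ has a density bounded above and away from zero. Our first main result (Theorem 2) is that

$$
\rho_r(f)\ge c\,(1+\kappa)^{-2n}e^{\kappa/2},\qquad \kappa=(d+1)^2/r,
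$$

for every $f$ with $d<\deg f\le r$, where $c>0$ depends only on $n$ and $\mu_0$. The second (Theorem 3) concerns $\deg f=d+1$ and $C^2$ densities. It shows that $\rho_r(f)=(1+o(1))e^{\kappa/2}$, uniformly in $f$, as $r/d^{3/2}\to\infty$. The third (Theorem 4) concerns $\deg f=d+1$ and the uniform measure. It shows that $r(\rho_r(f)-1)$ has a limit between $(d+n)(d+1-n)/2$ and $(d+n)(d+1)/2$.

**Outline of the paper.** Sections 1.1 and 1.2 fix notation and describe the dual of (1). Section 2 recalls the hierarchy and proves the lower bound for arbitrary objectives. Section 3 gives the two-sided estimate for objectives of degree $d+1$, and Section 4 treats the limit $r\to\infty$. Section 5 compares the results with earlier work and with the sphere.

### 1.1 Notation

Throughout, $k=d+1$ and $\nu=n-1$. Let $\lambda$ be the uniform probability measure on $\Delta$. We always assume

$$
d\mu_0=w\,d\lambda,\qquad 0<w_{\min}\le w\le w_{\max}<\infty .
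$$

Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $n$ and $w$.

Let $\Pi_j$ be the space of polynomial functions on $\Delta$ of degree at most $j$. The degree of $f$ means its degree as a function on $\Delta$. We write

$$
a^{\underline j}=a(a-1)\cdots(a-j+1),\qquad (a)_j=a(a+1)\cdots(a+j-1),\qquad D_r=\binom{r+\nu}{\nu}.
$$

The Bernstein polynomials $B_\alpha=\frac{r!}{\alpha!}x^\alpha$, with $\alpha\in\mathbb N^n$ and $|\alpha|=r$, form a basis of $\Pi_r$ and satisfy $\int B_\alpha\,d\lambda=1/D_r$. The cone they generate is denoted by $\mathcal C_r$.

### 1.2 Duality of the cubature problem

Put $\Gamma(f)=\int f\,d\mu_0-\mathrm{val}$. The dual of (1) maximizes $\int g\,d\mu_0$ over all $g\in\Pi_d$ with $g\le f$ on $\Delta$, and there is no duality gap [10, Theorem 1]. Substituting $p=f-g$ gives

$$
\Gamma(f)=\min\Big\{\int p\,d\mu_0 : p\in f+\Pi_d,\ p\ge0\text{ on }\Delta\Big\}.\tag{2}
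$$

The minimum is attained because $\int|p|\,d\mu_0$ is a norm on each $\Pi_j$. In particular $\Gamma(f)>0$ when $f\notin\Pi_d$. A rule $\mu$ and a feasible $p$ are both optimal exactly when $p$ vanishes on the support of $\mu$.

## 2 The linear relaxation hierarchy for cubature

Let $d<\deg f\le r$. The level $r$ relaxation of [10] replaces the measure by a linear functional $L$ on polynomials of degree at most $r$. It requires $L(x^\alpha)\ge0$ for $|\alpha|\le r$ and $L(x^\alpha)=L(x^\alpha\sum_i x_i)$ for $|\alpha|<r$. The equations say that $L$ is well defined on $\Pi_r$, and they make the inequalities with $|\alpha|<r$ redundant. For problem (1) we therefore have

$$
f^{(r)}_{\rm LP}=\min\Big\{L(f): L\in\Pi_r^*,\ L\ge0\text{ on }\mathcal C_r,\ L(g)=\int g\,d\mu_0\ \ \forall g\in\Pi_d\Big\}.
$$

Put $\Gamma_r(f)=\int f\,d\mu_0-f^{(r)}_{\rm LP}$. Linear programming duality gives

$$
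\Gamma_r(f)=\min\Big\{\int P\,d\mu_0: P\in f+\Pi_d,\ P\in\mathcal C_r\Big\}.\tag{3}
$$

Thus $\rho_r(f)=\Gamma_r(f)/\Gamma(f)$, and this ratio is nonincreasing in $r$.

We will show that a rule of degree $d$ integrates every element of $\mathcal C_r$ almost exactly when $r$ is small compared with $d^2$. The first lemma is a statement in one variable. It is a localized form of the fact, due to Newman and Rivlin [13], that $t^R$ is close to a polynomial of degree about $\sqrt R$. Let $\tau_0$ be the probability measure $\nu(1-t)^{\nu-1}dt$ on $[0,1]$, so that $\int t^R\,d\tau_0=1/D_R$.

**Lemma 1.** *Let $\tau$ be a positive measure on $[0,1]$ with the same moments as $\tau_0$ up to degree $d$. For every integer $R$ with $2k\le R\le k^2$,*

$$
D_R\Big|\int t^R\,d(\tau-\tau_0)\Big|\le C\,(k^2/R)^{n+1/2}e^{-k^2/R}.
$$

*Proof.* Let $m=\lfloor d/n\rfloor+1$, so that $n(m-1)\le d$ and $m\le k\le nm$. Define a polynomial $\omega$ of degree $n(m-1)$ by

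$$
\omega(\cos^2\theta)=\Big(\frac{\sin m\theta}{\sin\theta}\Big)^{2n}.
$$

It is nonnegative on $[0,1]$, has no zeros outside that interval, and satisfies

$$
\int\omega\,d\tau=\int\omega\,d\tau_0\le C\int_0^{\pi/2}\min(m,1/\theta)^{2n}\,\theta^{2n-3}\,d\theta\le Ck^2 .
$$

For $\zeta\in\mathbb C\setminus[0,1]$, the function $t\mapsto(\omega(\zeta)-\omega(t))/(\zeta-t)$ is a polynomial of degree less than $d$. Hence

$$
\Big|\int\frac{d(\tau-\tau_0)(t)}{\zeta-t}\Big|
=\Big|\int\frac{\omega(t)\,d(\tau-\tau_0)(t)}{\omega(\zeta)(\zeta-t)}\Big|
\le\frac{Ck^2}{|\omega(\zeta)|\operatorname{dist}(\zeta,[0,1])}.\tag{4}
$$

Put $\eta=k/R$, so that $R^{-1/2}\le\eta\le1/2$. The curve $\zeta=\cos^2(\theta+i\eta)$, $|\theta|\le\pi/2$, is an ellipse around $[0,1]$. On it,

$$
|\zeta|=\cosh^2\eta-\sin^2\theta\le e^{\eta^2-\theta^2/4},\qquad
|1-\zeta|=\sin^2\theta+\sinh^2\eta\le2(\theta^2+\eta^2),
$$

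and $|d\zeta/d\theta|\le C|1-\zeta|^{1/2}$. The identity $\cos^2A-\cos^2B=-\sin(A+B)\sin(A-B)$ gives $\operatorname{dist}(\zeta,[0,1])\ge\sinh^2\eta\ge\eta^2$. Since $m\eta\ge k^2/(nR)\ge 1/n$, we also have

$$
|\omega(\zeta)|\ge\frac{\sinh^{2n}(m\eta)}{|1-\zeta|^{n}}\ge \frac{c\,e^{2k\eta}}{|1-\zeta|^{n}}.
$$

Cauchy's formula for $t^R$ on the ellipse, together with (4), now yields

$$
\begin{aligned}
\Big|\int t^R\,d(\tau-\tau_0)\Big|
&\le Ck^2\eta^{-2}e^{R\eta^2-2k\eta}\int_{\mathbb R}e^{-R\theta^2/4}(\theta^2+\eta^2)^{n+1/2}\,d\theta\\
&\le Ck^2\eta^{2n-1}R^{-1/2}e^{-k^2/R}.
\end{aligned}
$$

Multiplying by $D_R\le CR^{n-1}$ proves the claim. ∎

To reduce to one variable, we lift the simplex to the unit sphere of $\mathbb C^n$ through $x_i=|z_i|^2$. The uniform probability measure $\sigma$ on this sphere is mapped to $\lambda$. For each unit vector $u$, the variable $t=|\langle z,u\rangle|^2$ has law $\tau_0$ under $\sigma$. For $a\in\mathbb N$, the *Berezin transform* is

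$$
(M_aF)(u)=D_a\int|\langle z,u\rangle|^{2a}F(z)\,d\sigma(z).
$$

**Theorem 1** (see [2, 18]). *The span of the functions $z^\alpha\bar z^\beta$ with $|\alpha|=|\beta|=r$ on the sphere is $H_0\oplus\dots\oplus H_r$, where $H_j$ is the space of spherical harmonics of bidegree $(j,j)$. On $H_j$, the operator $M_a$ is multiplication by $e_j(a)=a^{\underline j}/(a+n)_j$.*

Inverting kernel operators of this kind is a known way of proving Positivstellensätze; see [8, 12]. We need an $L^1$ bound for the inverse.

**Lemma 2.** *Let $|\alpha|=r$ and let $R>2r$ be an integer. There is a continuous function $\psi$ on the sphere with $M_R\psi=|z^\alpha|^2$ and*

$$
\int|\psi|\,d\sigma\le\Big(\frac R{R-2r}\Big)^{\nu}\int x^\alpha\,d\lambda .
$$

*Proof.* Let $g=z^\alpha$ and write $|g|^2=\sum_{j\le r}F_j$ with $F_j\in H_j$. Set $\psi=\sum_jF_j/e_j(R)$, so that $M_R\psi=|g|^2$.

Fix a unit vector $u$ and choose orthonormal coordinates whose first member is $\langle z,u\rangle$. Let $g^u_l$ be the part of $g$ of degree $l$ in the other $\nu$ coordinates. Rotating the phase of the first coordinate shows that these parts are orthogonal for each measure $t^a\,d\sigma$. Moreover, $|g_l^u|^2$ is $t^{r-l}(1-t)^l$ times a function that is independent of $t$ under $\sigma$. Since $D_at^a\,d\tau_0$ is the beta distribution with parameters $(a+1,\nu)$, we obtain

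$$
\sum_{j=0}^re_j(a)F_j(u)=(M_a|g|^2)(u)=D_r\sum_{l=0}^rc_l(a)\|g^u_l\|^2,
\qquad c_l(a)=\frac{r^{\underline l}\,(a+1)_{r-l}}{(a+n)_r},
$$

with norms in $L^2(\sigma)$.

The two sums are rational functions of $a$ that agree on $\mathbb N$, so they also agree at $a=-R-n$. As $e_j(-R-n)=1/e_j(R)$, this gives

$$
\psi(u)=D_r\sum_{l=0}^r(-1)^l\gamma_l\|g^u_l\|^2,\qquad
\gamma_l=\frac{r^{\underline l}\,(R+\nu)^{\underline{r-l}}}{R^{\underline r}} .
$$

The coefficients satisfy

$$
\gamma_0=\prod_{i=1}^\nu\frac{R+i}{R-r+i}\le\Big(\frac R{R-r}\Big)^\nu,\qquad
\frac{\gamma_{l+1}}{\gamma_l}=\frac{r-l}{R+\nu-r+l+1}\le\frac r{R-r}.
$$

The map $g\mapsto g_l^u$ is an orthogonal projection of rank $\binom{l+\nu-1}{l}$ on the space of holomorphic forms of degree $r$. This space has dimension $D_r$ and is irreducible under the unitary group. By Schur's lemma, the average of the projection over $u$ is $\binom{l+\nu-1}{l}/D_r$ times the identity. Therefore

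$$
\int|\psi|\,d\sigma\le\|g\|^2\Big(\frac R{R-r}\Big)^\nu\sum_{l\ge0}\binom{l+\nu-1}{l}\Big(\frac r{R-r}\Big)^l
=\|g\|^2\Big(\frac R{R-2r}\Big)^\nu .
$$

Finally, $\|g\|^2=\int x^\alpha\,d\lambda$. ∎

### 2.1 A lower bound for all objectives

**Proposition 1.** *Let $r\ge k$ and $\kappa=k^2/r\ge4$. If $\mu$ is a rule of degree $d$ for $\lambda$, then for all $P\in\mathcal C_r$,*

$$
\Big|\int P\,d\mu-\int P\,d\lambda\Big|\le C\kappa^{2n}e^{-\kappa/2}\int P\,d\lambda .
$$

*Proof.* It suffices to treat $P=x^\alpha$ with $|\alpha|=r$. Take $R=2r+\lceil2r/\kappa\rceil$. Since $\kappa\le r$,

$$
0\le\frac\kappa2-\frac{k^2}R\le\frac{\kappa(R-2r)}{4r}\le\frac34,\qquad \frac R{R-2r}\le1+\kappa .
$$

In particular $2k\le R\le k^2$.

Let $\tilde\mu$ be the law of $z=(\sqrt{x_j}\,e^{i\phi_j})_j$, where $x$ has law $\mu$ and the phases are independent and uniform. Let $\tau_u$ be the law of $|\langle z,u\rangle|^2$ under $\tilde\mu$. Averaging $|\langle z,u\rangle|^{2j}$ over the phases gives a form of degree $j$ in $x$. Hence $\tau_u$ and $\tau_0$ have the same moments up to degree $d$.

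With $\psi$ from Lemma 2, Fubini's theorem gives

$$
\int x^\alpha\,d(\mu-\lambda)=\int M_R\psi\,d(\tilde\mu-\sigma)=\int\psi(u)\Big(D_R\int t^R\,d(\tau_u-\tau_0)\Big)d\sigma(u).
$$

By Lemmas 1 and 2, the absolute value of this expression is at most $C(1+\kappa)^{n-1}\kappa^{n+1/2}e^{-\kappa/2}\int x^\alpha\,d\lambda$. ∎

**Theorem 2.** *Let $\mu_0$ have density $w$ with $0<w_{\min}\le w\le w_{\max}<\infty$. There is a constant $c_n>0$, depending only on $n$, such that for all $d\ge1$ and all $f$ with $d<\deg f\le r$,*

$$
\rho_r(f)\ge c_n\,\frac{w_{\min}}{w_{\max}}\,(1+\kappa)^{-2n}e^{\kappa/2},\qquad\kappa=\frac{(d+1)^2}r .
$$

*In particular, $\rho_r(f)\le A$ implies $r\ge c'd^2$, where $c'>0$ depends only on $A$, $n$ and $w_{\max}/w_{\min}$.*

*Proof.* For $\kappa<4$ the claim follows from $\rho_r(f)\ge1$. Let $\kappa\ge4$, let $\varepsilon=C\kappa^{2n}e^{-\kappa/2}$ be the factor in Proposition 1, and let $P$ be optimal in (3).

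Apply (2) with reference measure $\lambda$ and objective $P$. By Proposition 1, there is a nonnegative $p\in P+\Pi_d=f+\Pi_d$ with $\int p\,d\lambda\le\varepsilon\int P\,d\lambda$. This $p$ is also feasible in (2) for $\mu_0$, so

$$
\Gamma(f)\le w_{\max}\int p\,d\lambda\le\varepsilon\,\frac{w_{\max}}{w_{\min}}\int P\,d\mu_0=\varepsilon\,\frac{w_{\max}}{w_{\min}}\,\Gamma_r(f).
$$

The last assertion holds because the lower bound tends to infinity with $\kappa$. ∎

## 3 Objectives of the lowest degree

We now assume $\deg f=k\le r$. Eliminating the last coordinate identifies $\Delta$ with $T_1$, where

$$
T_s=\{y\in\mathbb R^\nu_+:y_1+\dots+y_\nu\le s\}.
$$

The indices $\alpha$ become the integer points of $T_r$, and $\lambda$ has density $\nu!$ on $T_1$. The set $f+\Pi_d$ consists of the polynomials in $\Pi_k$ with the same degree $k$ part $f_k$ as $f$.

The map $b\mapsto\sum_\alpha b(\alpha)B_\alpha$ sends $\prod_iy_i^{\underline{\beta_i}}$ to $r^{\underline{|\beta|}}x^\beta$. It is therefore a bijection on polynomials of degree at most $k$, and it multiplies the degree $k$ part by $r^{\underline k}$. With $w_\alpha=D_r\int B_\alpha\,d\mu_0$, formula (3) becomes

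$$
D_r\Gamma_r(f)=\min\Big\{\sum_\alpha b(\alpha)w_\alpha:\ \deg\big(b-f_k/r^{\underline k}\big)\le d,\ \ b\ge0\text{ on }T_r\cap\mathbb Z^\nu\Big\}.\tag{5}
$$

To compare (5) with (2), we must pass from nonnegativity on the grid to nonnegativity on a simplex. The next lemma prepares this step. Its proof uses Baran's growth estimate for the simplex [1], which we rederive, and includes a multivariate bound of Coppersmith–Rivlin type [5].

**Lemma 3.** *Let $m=\lceil240\nu k^2/r+240\,n\log k\rceil$ and assume $m\le r$. Let $b$ have degree at most $k$ and be nonnegative on $T_r\cap\mathbb Z^\nu$, and put $S=\sum_\alpha b(\alpha)$. Let $b_y$ be the Taylor polynomial of $b$ of degree $m-1$ at $y$. Then*

$$
|b(z)-b_y(z)|\le4r^{-n}S\qquad\text{for all }y,z\in T_r\text{ with }\|z-y\|_\infty\le m .
$$

*Proof.* Let $\|b\|=\max_{T_r}|b|$ and $q=e^2\nu k^2/(mr)$. The choice of $m$ gives $q\le1/32$ and $m\ge 15n$.

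*Step 1: growth at complex points.* Let $x\in\mathbb C^n$ with $\sum_ix_i=1$. A vector of square roots of the $x_i$ has the form $u\cosh t+iv\sinh t$, with $u,v\in\mathbb R^n$ orthonormal and $t\ge0$. Here $\cosh2t=\sum_i|x_i|$.

Evaluate $b$ at the point of $T_r$ with barycentric coordinates $(u_i\cos\theta+v_i\sin\theta)^2$. This gives a trigonometric polynomial in $\theta$ of degree at most $2k$, bounded by $\|b\|$ on $\mathbb R$. Its modulus at $\theta=it$ is at most $e^{2kt}\|b\|$. Thus

$$
|b(rx_1,\dots,rx_\nu)|\le\|b\|\exp\Big(k\operatorname{arcosh}\sum_i|x_i|\Big).
$$

*Step 2: the Taylor remainder.* For $\zeta\in\mathbb C$, the barycentric coordinates of $y+\zeta(z-y)$ satisfy $\sum_i|x_i|\le1+2\nu m|\zeta|/r$. Since $\operatorname{arcosh}(1+a)\le\sqrt{2a}$, Step 1 gives $|b(y+\zeta(z-y))|\le e^{2m}\|b\|$ on the circle $|\zeta|=e^2/q$. By Cauchy's estimates,

$$
|b(z)-b_y(z)|\le e^{2m}\|b\|\sum_{j\ge m}(q/e^2)^j\le2q^m\|b\|.\tag{6}
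$$

*Step 3: bounding $\|b\|$.* Let $|b|$ attain its maximum at $y$, and restore the last coordinate so that $\sum_{i=1}^ny_i=r$. As $\sum_i\lfloor y_i\rfloor\ge r-m$, there is $\gamma\in\mathbb N^n$ with $\gamma\le y$ and $|\gamma|=r-m$. Lagrange interpolation at the points $\gamma+\beta$, $|\beta|=m$, gives

$$
b(y)=b_y(y)=\sum_{|\beta|=m}b_y(\gamma+\beta)\prod_{i=1}^n\binom{y_i-\gamma_i}{\beta_i}.
$$

For real $a\ge0$, Cauchy's estimate for $(1+\zeta)^a$ gives $|\binom aj|\le2^a$. Each product above therefore has modulus at most $2^m$. There are $D_m\le4^m$ terms, so (6) yields

$$
\|b\|\le2^m\big(S+4^m\cdot2q^m\|b\|\big)\le2^mS+\tfrac12\|b\| .
$$

Hence the right side of (6) is at most $4(2q)^mS$.

It remains to check that $(2q)^m\le r^{-n}$. If $r\le k^4$, then $(2q)^m\le16^{-m}\le k^{-4n}\le r^{-n}$. If $r>k^4$, then $2q\le k^2/r\le r^{-1/2}$ and $m\ge2n$. ∎

**Theorem 3.** *Let $w\in C^2(\Delta)$ be positive. For all $r\ge k=d+1\ge2$ and all $f$ of degree $k$,*

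$$
\Big|\log\rho_r(f)-\frac{k^2}{2r}\Big|\le C\Big(\frac{k\log k}r+\frac{k^3}{r^2}\Big),
$$

*where $C$ depends only on $n$ and $w$. For the uniform measure we also have*

$$
\rho_r(f)\le\prod_{i=1}^{d+n-1}\Big(1-\frac i{r+n-1}\Big)^{-1}.
$$

*Proof.* Put $N=r+\nu$ and $K=k+\nu$. The product in the statement equals $\Lambda:=N^K/N^{\underline K}$, and $N^{\underline K}=\nu!\,D_r\,r^{\underline k}$. Expanding the logarithms and using $\sum_{i<K}i^j\le K^{j+1}/(j+1)$ gives

$$
\log\Lambda=\frac{K(K-1)}{2N}+O\Big(\frac{K^3}{N^2}\Big)=\frac{k^2}{2r}+O\Big(\frac kr+\frac{k^3}{r^2}\Big).\tag{7}
$$

The number $w_\alpha$ is the mean of $w$ under the Dirichlet distribution with parameters $\alpha_i+1$. This distribution has mean $\alpha/r+O(1/r)$ and covariance $O(1/r)$. Taylor's formula therefore gives

$$
w_\alpha=w(\alpha/r)+O(1/r).\tag{8}
$$

*Upper bound.* Let $p$ be optimal in (2), and set

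$$
b(y)=\frac{N^k}{r^{\underline k}}\int_{[0,1]^\nu}p\Big(\frac{y+u}N\Big)du .
$$

The cubes $\alpha+[0,1]^\nu$ lie in $T_N$ and have disjoint interiors. Thus $b$ is feasible in (5), and (8) gives

$$
\Gamma_r(f)\le\frac{(1+O(1/r))N^k}{D_r\,r^{\underline k}}\int_{T_N}p(y/N)\,w(y/N)\,dy=(1+O(1/r))\,\Lambda\,\Gamma(f).
$$

For $w=1$ the factor $1+O(1/r)$ is absent. Together with (7), this proves both upper bounds.

*Lower bound.* Let $m$ be as in Lemma 3. It suffices to show that

$$
\log\rho_r(f)\ge \frac{k^2}{2r}-C\,\frac{km}r.\tag{9}
$$

If $\nu m>r/2$, then $km/r\ge k^2/(2\nu r)$, and (9) follows from $\rho_r(f)\ge1$. So assume $s:=r-\nu m\ge r/2$. Let $b$ be optimal in (5), and put $\delta=4r^{-n}\sum_\alpha b(\alpha)$.

Let $\varphi$ be the density of a sum of $m$ independent uniform points of $[0,1]^\nu$. It is a tensor product B-spline supported on $[0,m]^\nu$. Its Fourier transform vanishes to order at least $m$ on $2\pi\mathbb Z^\nu\setminus\{0\}$, which gives Schoenberg's identity [16]:

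$$
\sum_{\alpha\in\mathbb Z^\nu}g(\alpha)\varphi(\alpha-y)=\int g(y+u)\varphi(u)\,du\qquad(\deg g<m).
$$

For $y\in T_s$ define

$$
h(y)=\sum_\alpha b(\alpha)\varphi(\alpha-y),\qquad\tilde b(y)=\int b(y+u)\varphi(u)\,du .
$$

Both are averages of $b$ over points of $y+[0,m]^\nu\subseteq T_r$, and the two averages agree on $b_y$. Lemma 3 gives $|h-\tilde b|\le2\delta$. Since $h\ge0$, we get

$$
0\le\tilde b+2\delta\le h+4\delta\quad\text{on }T_s.
$$

The function $\tilde b$ is a polynomial with the same degree $k$ part as $b$. Consequently

$$
p(x)=r^{\underline k}s^{-k}\big(\tilde b(sx)+2\delta\big)
$$

is feasible in (2).

Whenever $y\in T_s$ and $\varphi(\alpha-y)\ne0$, we have $y/s-\alpha/r=O(m/r)$. By (8), this implies $w(y/s)\le(1+Cm/r)w_\alpha$. Also $\delta\operatorname{vol}(T_s)\le (C/r)\sum_\alpha b(\alpha)w_\alpha$. Hence

$$
\begin{aligned}
\Gamma(f)&\le\frac{\nu!\,r^{\underline k}}{s^K}\int_{T_s}(h(y)+4\delta)\,w(y/s)\,dy\\
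&\le\Big(1+\frac{Cm}r\Big)\frac{\nu!\,r^{\underline k}}{s^K}\sum_\alpha b(\alpha)w_\alpha
=\Big(1+\frac{Cm}r\Big)\Big(\frac Ns\Big)^K\frac{\Gamma_r(f)}\Lambda .
\end{aligned}
$$

Since $\log(N/s)=O(m/r)$, estimate (7) now gives (9). ∎

**Corollary 1.** *Fix $n$ and a positive density $w\in C^2(\Delta)$, and let $\deg f=d+1$.*

1. *For fixed $\varepsilon>0$, the least level with relative error at most $\varepsilon$ is*
$$
(1+o(1))\,\frac{d^2}{2\log(1+\varepsilon)}\qquad(d\to\infty),
$$
*uniformly in $f$.*

2. *For $r\ge k^{3/2}$, the rescaled value $v_r=\int f\,d\mu_0-e^{-k^2/(2r)}\,\Gamma_r(f)$ satisfies*
$$
|v_r-\mathrm{val}|\le C\Big(\frac{k\log k}r+\frac{k^3}{r^2}\Big)\Gamma(f).
$$

*Proof.* For fixed $a>0$ and $r=\lceil ak^2\rceil$, Theorem 3 gives $\log\rho_r(f)\to1/(2a)$ uniformly in $f$. The first claim follows because $\rho_r(f)$ is monotone in $r$.

For the second, note that $|v_r-\mathrm{val}|=|\rho_r(f)e^{-k^2/(2r)}-1|\,\Gamma(f)$, and that the error term of Theorem 3 is bounded for $r\ge k^{3/2}$. ∎

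Thus $v_r$ reaches any fixed relative accuracy at level $O(d^{3/2})$. It is an estimate of val and need not be a lower bound.

## 4 Limiting behavior of the error

We now fix $d$ and $f$ and let $r\to\infty$. In this section, implicit constants may also depend on $d$ and $f$.

**Theorem 4.** *Let $\mu_0=\lambda$ and $\deg f=d+1$. Then the following limit exists and satisfies*

$$
\frac{(d+n)(d+1-n)}2\ \le\ \lim_{r\to\infty}r\,(\rho_r(f)-1)\ \le\ \frac{(d+n)(d+1)}2 .
$$

*In particular, $\mathrm{val}-f^{(r)}_{\rm LP}=\Theta(1/r)$ whenever $d\ge n$. The upper bound is an equality if some optimal rule gives no mass to the boundary of $\Delta$.*

*Proof.* Represent the elements of $\Pi_k$ by forms of degree $k$ in $n$ variables. Define

$$
\mathcal B_rp=\frac1{r^{\underline k}}\sum_{|\alpha|=r}p(\alpha)B_\alpha,\qquad
\ell(p)=\frac12\int\sum_ix_i\,\partial_i^2p\;d\lambda .
$$

Expanding monomials in falling factorials shows that $\mathcal B_rp-p\in\Pi_d$. It also gives Voronovskaya's expansion

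$$
\mathcal B_rp=p+\frac1{2r}\sum_ix_i\,\partial_i^2p+O(r^{-2}),\tag{10}
$$

uniformly on bounded subsets of $\Pi_k$. Let $\mathcal P$ be the compact set of minimizers in (2).

*The limit.* We claim that

$$
\lim_{r\to\infty}r\,(\Gamma_r(f)-\Gamma(f))=\min_{p\in\mathcal P}\ell(p).\tag{11}
$$

For $p\in\mathcal P$, the polynomial $\mathcal B_rp$ is feasible in (3). By (10), the upper limit is at most $\ell(p)$.

Conversely, let $P_r$ be optimal in (3). These polynomials are nonnegative and have bounded integrals, so they form a bounded sequence. By (10), so do the polynomials $p_r=\mathcal B_r^{-1}P_r\in f+\Pi_d$, which are nonnegative at the grid points $\alpha/r$.

Every point of $\Delta$ is a convex combination of grid points at distance $O(1/r)$ from it. Taylor's formula then gives $p_r\ge-O(r^{-2})$ on $\Delta$; compare [7]. It follows that $\int p_r\,d\lambda\ge\Gamma(f)-O(r^{-2})$, and (10) gives

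$$
\Gamma_r(f)\ge\Gamma(f)+\ell(p_r)/r-O(r^{-2}).
$$

Since $\Gamma_r(f)\to\Gamma(f)$, every limit point of $(p_r)$ lies in $\mathcal P$. This proves (11).

*Bounds on $\ell$.* Let $p\in\mathcal P$, and let $Y_1,\dots,Y_n$ be independent standard exponential variables. For a form $g$ of degree $j$ we have $\mathbb E\,g(Y)=(n)_j\int g\,d\lambda$. Put

$$
G=\mathbb E\,p(Y)=(n)_k\,\Gamma(f),\qquad J=\sum_i\mathbb E\,\partial_ip(Y).
$$

Integration by parts gives

$$
\mathbb E[Y_i\,\partial_i^2p]=\mathbb E[(Y_i-1)\,\partial_ip],\qquad
\mathbb E[\partial_ip]=G-\mathbb E\big[p|_{Y_i=0}\big].\tag{12}
$$

By the first identity and Euler's relation,

$$
\ell(p)=\frac{kG-J}{2\,(n)_{k-1}}=\frac{d+n}2\Big(k-\frac JG\Big)\Gamma(f).
$$

The second identity gives $J\le nG$, because $p\ge0$ on the orthant.

To bound $J$ from below, let $\mu^*$ be an optimal rule. Each $\partial_ip$ is a form of degree $d$, so

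$$
J=(n)_{k-1}\int\sum_i\partial_ip\;d\mu^*.
$$

The form $p$ is nonnegative on the orthant and vanishes on the support of $\mu^*$. On that support we therefore have $\partial_ip\ge0$, with equality wherever $x_i>0$. Hence $J\ge0$, and $J=0$ if $\mu^*$ gives no mass to the boundary. The theorem follows from (11) and $0\le J/G\le n$. ∎

**Remark 1.** For odd $d$, monomials attain the upper constant for every $n$ and the lower constant for $n=2$.

For $f=x_1^{d+1}$, let $x_1$ follow the Gauss rule of degree $d$ for $\tau_0$, and let the other coordinates be conditionally uniform. This is a rule of degree $d$, because conditional expectation given $x_1$ does not raise degrees. It is optimal, as the square of the monic node polynomial is feasible in (2), and it gives no mass to the boundary.

For $n=2$ and $f=x_1^dx_2$, the Lobatto rule of degree $d$ is optimal. The certificate is $x_1x_2Q(x_1)^2$, where $Q$ is the monic polynomial whose roots are the interior nodes. Every $p\in\mathcal P$ then vanishes at both endpoints, so $J=2G$ by (12).

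**Remark 2.** Neither $d\ge n$ nor $\deg f=d+1$ can be dropped from the $\Theta(1/r)$ statement.

For $n=3$, $d=2$ and $f=x_1x_2x_3$, the rule on the edge midpoints shows that $\mathrm{val}=0=f^{(3)}_{\rm LP}$.

For $n=2$ and odd $d$, let $Q$ be the Gauss node polynomial and $f=Q^4$, so that $\mathrm{val}=0$. By Voronovskaya's expansion, the Bernstein coefficient of $f$ at $\alpha$ is $Q^4+O(Q^2/r+r^{-2})$, with $Q$ evaluated at $\alpha/r$. This is at least $-O(r^{-2})$, so the error is $O(r^{-2})$.

## 5 Concluding remarks

**Earlier obstructions.** Lasserre [11] observed that an interior minimizer prevents finite convergence of linear hierarchies. The same argument applies to (1) when $d\ge n$, for objectives of any degree greater than $d$. Every rule then integrates $x_1\cdots x_n$ exactly, so it charges the interior, where each nonzero element of $\mathcal C_r$ is positive. That argument gives no estimate of the error, which is what Theorems 2–4 provide.

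The scale $r\approx d^2$ also appears in Wilson's work on positive quadrature with equally spaced nodes [17]. There it decides whether a rule supported on the grid exists at all. The RLT relaxation is feasible at every level, and here the same scale decides whether its value is accurate.

**The sphere.** For the uniform measure on a Euclidean sphere of fixed dimension and objectives of degree $k=d+1$, Lasserre's hierarchy needs only level $O(d)$ for a fixed relative error. This follows directly from the kernel method of Fang and Fawzi [8].

Indeed, take a kernel $q(\langle x,y\rangle)^2$ of mass one with $\deg q\le r$. It maps nonnegative polynomials to sums of squares, preserves means, and multiplies harmonics of degree $j$ by a number $a_j$. Applying it to a minimizer in the analogue of (2) bounds the analogue of $\rho_r(f)$ by $1/a_k$, provided $a_k>0$. Markov's inequality for the normalized Gegenbauer polynomial gives $1-a_k\le k^2(1-a_1)$, and $q$ can be chosen with $1-a_1=O(r^{-2})$ [8]. The relative error is therefore $O(d^2/r^2)$ for $r\ge Cd$.

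**Open questions.** We have not determined the dependence on $n$ of the constants in Theorems 2 and 3. We also do not know whether the exponent $3/2$ in Corollary 1 is best possible among rescalings that do not depend on $f$.
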